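\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\def \ep{\hbox{ }\hfill$\Box$}
\def \R{\mathbb{R}}

\begin{document}
\title{A Monotone Proof of the Convergence of a Second Order Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a transition probability tensor of order $3$ and dimension $n$ with all entries at least $\delta$. Hu and Qi proved that, for $\delta>\frac1{2n}$ and initial distributions with entries at least $\delta$, the process $x^{(s)}=Px^{(s-1)}x^{(s-2)}$ converges $R$-linearly to the unique stationary distribution. We give a short proof that needs neither a fixed point theorem nor a Lipschitz estimate. A single increasing sequence lies below every trajectory, and its total mass tends to $1$. This yields existence, uniqueness and the error bound together. The argument allows arbitrary initial distributions, and it still gives convergence when $\delta=\frac1{2n}$. We also give short proofs of Hu and Qi's result on the power method for $\delta>\frac1{2n}$, and of their uniqueness theorem for irreducible tensors of any order whose Jacobian does not have the eigenvalue $1$ inside the simplex.
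\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Transition probability tensor, second order Markov chain, monotone iteration
\vspace{3mm}

\noindent {\bf AMS subject classifications:}\hspace{2mm} 15A69; 60J10; 65F15
\end{abstract}

\section{Introduction}

In a higher order Markov chain, the next state depends on several earlier states. With $n$ states, the chain is specified by a {\em transition probability tensor}: an array $P=(p_{ij_1\ldots j_{m-1}})$ of order $m$ whose entries are nonnegative and sum to $1$ over the first index. Let $e\in\R^n$ be the all-ones vector and let $\Delta_n=\{x\in\R^n_+ : e^Tx=1\}$. The map
\[
(F_P(x))_i=\sum_{j_1,\ldots,j_{m-1}=1}^n p_{ij_1\ldots j_{m-1}}x_{j_1}\cdots x_{j_{m-1}}
\]
sends $\Delta_n$ into itself. Its fixed points in $\Delta_n$ are called stationary distributions.

For $m=3$, write $(Pxy)_i=\sum_{j,k}p_{ijk}x_jy_k$. As in \cite{hq,ln}, the {\em second order Markov process} is the sequence
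\begin{equation}\label{process}
x^{(s)}=Px^{(s-1)}x^{(s-2)},\quad s\geq2,\qquad x^{(0)},x^{(1)}\in\Delta_n .
\end{equation}
All its terms lie in $\Delta_n$. The main theorem of Hu and Qi \cite[Theorem 5]{hq} states that, if $p_{ijk}\geq\delta>\frac1{2n}$ and $x^{(0)},x^{(1)}\geq\delta e$, then \eqref{process} converges $R$-linearly to the unique stationary distribution, with an explicit bound. It is restated in full in Corollary \ref{cor} below. Their proof obtains the stationary distribution from fixed point index theory and an eigenvalue estimate, and then bounds the errors by decomposing stochastic matrices.

The simplest earlier proof that we know is that of Fasino and Tudisco \cite[Sections 5 and 6]{ft}. They bound the Lipschitz constants of $P$ by ergodicity coefficients, obtain the stationary distribution from Banach's theorem, and then iterate an inequality for the errors. Their method also covers arbitrary initial distributions, and some tensors with smaller entries that we do not treat.

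Our proof replaces these three steps by one comparison. We write $Pxy=\delta e+Qxy$ on $\Delta_n\times\Delta_n$, with $Q\geq0$, and run this recursion from the zero vector. The resulting sequence increases and stays below every trajectory of \eqref{process}. Its distance to each trajectory is exactly the mass that it lacks, and this number obeys a scalar recursion. No stationary distribution has to be known beforehand.

The ingredients have a history. The splitting is Doeblin's, and it puts $P$ in the multilinear PageRank form of Gleich, Lim and Yu \cite{gly}. The closest work to ours is by Meini and Poloni \cite[Section 2]{mp}. They start the one-step iteration at zero and follow its mass, and they deduce that the stationary distribution is unique in the range that corresponds to $\delta\geq\frac1{2n}$. A probabilistic counterpart is coupling from the past on a finite Galton--Watson tree \cite[Lemma 14]{ab}. What we add is the use of the two-step iteration from zero as a common lower bound for all trajectories of \eqref{process}, together with the sharp error bound that results. No result of these papers is assumed below.

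Sections 2 and 3 reprove the theorems of \cite{hq} on uniqueness and on the power method. The main theorem is proved in Section 4, {\em independently of Sections 2 and 3}. Section 5 shows that the constant $\frac12$ in $\frac1{2n}$ and our error bound for arbitrary initial distributions cannot be improved uniformly in $n$.

Inequalities between vectors are entrywise. When $P$ has order $3$ and $p_{ijk}\geq\delta>0$, we put
\[
\alpha:=1-n\delta,\qquad r:=2\alpha,\qquad q_{ijk}:=p_{ijk}-\delta,\qquad G(x,y):=\delta e+Qxy .
\]
Then $q_{ijk}\geq0$ and $\sum_iq_{ijk}=\alpha$. Hence $G$ is nonnegative and nondecreasing on $\R^n_+\times\R^n_+$, it agrees with $Pxy$ on $\Delta_n\times\Delta_n$, and
\begin{equation}\label{mass}
1-e^TG(x,y)=\alpha\bigl(1-(e^Tx)(e^Ty)\bigr).
\end{equation}

\section{The uniqueness property}

\subsection{General case}

A tensor $P$ is {\em irreducible} if there is no nonempty proper set $I\subset\{1,\ldots,n\}$ such that $p_{ij_1\ldots j_{m-1}}=0$ for all $i\in I$ and $j_1,\ldots,j_{m-1}\notin I$. We write $\mathrm{rel}(\Delta_n)$ and $\partial\Delta_n$ for the relative interior and the relative boundary of $\Delta_n$.

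The following result is \cite[Theorem 2]{hq}, an instance of Kellogg's uniqueness theorem \cite{k}. We keep Kellogg's idea that all fixed points count with the same sign. We do the counting with one integral, the classical one from the analytic construction of the degree \cite{h}, so that neither the fixed point index nor Brouwer's theorem is needed.

\begin{Theorem}\label{unique}
Let $P$ be an irreducible transition probability tensor of order $m$ and dimension $n$. Assume that $1$ is not an eigenvalue of $\nabla F_P(x)$ for any $x\in\mathrm{rel}(\Delta_n)$. Then $F_P$ has exactly one fixed point in $\Delta_n$, and it lies in $\mathrm{rel}(\Delta_n)$.
\end{Theorem}

\noindent{\bf Proof.} We may assume $n\geq2$. No $x\in\partial\Delta_n$ is fixed, for otherwise $I=\{i:x_i=0\}$ would violate irreducibility. Let $V=\{v\in\R^n:e^Tv=0\}$ and $f(x)=x-F_P(x)$, and define
\[
H:[0,1]\times\Delta_n\to V,\qquad H(t,x)=x-tF_P(x)-(1-t)e/n .
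\]
For $t<1$, a zero of $H$ satisfies $x>0$. Hence the compact set $H([0,1]\times\partial\Delta_n)$ does not contain $0$. Take any open ball $B\subset V$ about $0$ that misses this set and satisfies $e/n+B\subset\Delta_n$. Choose a smooth $\varphi\geq0$ with compact support in $B$ and integral $1$.

The form $\omega=\varphi\,dv$ has top degree on $V$, so $H^*\omega$ is closed. It vanishes on $[0,1]\times\partial\Delta_n$. By Stokes' formula on the prism $[0,1]\times\Delta_n$, its integrals over the two ends agree:
\[
\int_{\Delta_n}\varphi(f(x))J(x)\,dx=\int_{\Delta_n}\varphi(x-e/n)\,dx=1 ,
\]
where $J(x)$ is the determinant of $\nabla f(x)$ as a map from $V$ to $V$. By hypothesis, $J$ has no zero on the connected set $\mathrm{rel}(\Delta_n)$. So it has constant sign there, and the identity forces $J>0$.

If $f$ had no zero, we could take $B$ disjoint from $f(\Delta_n)$, and the left side would be $0$. If $f$ had two zeros, then by the inverse function theorem we could take $B$ so small that two disjoint open subsets of $\mathrm{rel}(\Delta_n)$ are mapped diffeomorphically onto $B$. Each would contribute $1$, and the left side would be at least $2$. So $f$ has exactly one zero.\ep

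\subsection{Third order transition probability tensors}

For $m=3$, the uniqueness part of Theorem \ref{unique} needs no integral. Since $F_P$ is quadratic,
\[
F_P(x)-F_P(y)=\nabla F_P\Bigl(\frac{x+y}2\Bigr)(x-y),
\]
an identity also used in \cite[Theorem 6.1]{ft}. Two distinct fixed points in $\mathrm{rel}(\Delta_n)$ would therefore produce the eigenvalue $1$ at their midpoint.

The next statement is \cite[Theorem 3]{hq}. As positive tensors are irreducible, it shows that Theorem \ref{unique} applies when $\delta>\frac1{2n}$.

\begin{Proposition}
Let $P$ be a third order transition probability tensor of dimension $n$ with $p_{ijk}\geq\delta>\frac1{2n}$. Then $1$ is not an eigenvalue of $\nabla F_P(x)$ for any $x\in\Delta_n$.
\end{Proposition}

\noindent{\bf Proof.} Let $v=\nabla F_P(x)v=Pxv+Pvx$. Summing the entries gives $e^Tv=2e^Tv$, so $e^Tv=0$. Thus $v=Qxv+Qvx$, and $\|v\|_1\leq2\alpha\|v\|_1$. Since $2\alpha<1$, we get $v=0$.\ep

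\section{Linear convergence of the power method}

The power method is the iteration $y^{(k+1)}=F_P(y^{(k)})$ with $y^{(0)}\in\Delta_n$. The following estimate is the content of \cite[Lemma 1 and Theorem 4]{hq}. We prove it by the usual coupling device of splitting off the common part of two distributions.

\begin{Theorem}
Let $P$ be a third order transition probability tensor of dimension $n$ with $p_{ijk}\geq\delta>\frac1{2n}$, and let $x^*$ be its stationary distribution. Then $r<1$, and
\[
\|F_P(y)-x^*\|_1\leq r\|y-x^*\|_1\qquad\mbox{for all }y\in\Delta_n .
\]
In particular, the power method converges linearly from every initial distribution.
\end{Theorem}

\noindent{\bf Proof.} Let $u$ be the entrywise minimum of $y$ and $x^*$, and let $t=1-e^Tu=\frac12\|y-x^*\|_1$. Both $F_P(y)$ and $x^*=F_P(x^*)$ lie above $G(u,u)$. By \eqref{mass}, each is at distance $\alpha(2t-t^2)\leq rt$ from it. So their distance from each other is at most $2rt$.\ep

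\section{Convergence of the second order Markov process}

This section uses only the monotonicity of $G$ and the identity \eqref{mass}. Define numbers $d_s$ by
\begin{equation}\label{d}
d_0=d_1=1,\qquad d_s=\alpha(d_{s-1}+d_{s-2}-d_{s-1}d_{s-2}),\quad s\geq2 .
\end{equation}

\begin{Theorem}\label{main}
Let $P$ be a third order transition probability tensor of dimension $n$ with $p_{ijk}\geq\delta\geq\frac1{2n}$. Then $F_P$ has exactly one fixed point $x^*\in\Delta_n$, every process \eqref{process} converges to $x^*$, and
\begin{equation}\label{bound1}
\|x^{(s)}-x^*\|_1\leq2d_s\leq r^{\lfloor s/2\rfloor},\qquad s\geq2 .
\end{equation}
If in addition $x^{(0)},x^{(1)}\geq\delta e$, then
\begin{equation}\label{bound2}
\|x^{(s)}-x^*\|_1\leq2d_{s+2}\leq r^{\lfloor s/2\rfloor+1},\qquad s\geq0 .
\end{equation}
The convergence is $R$-linear when $\delta>\frac1{2n}$, since then $r<1$.
\end{Theorem}

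\noindent{\bf Proof.} Put $u^{(0)}=u^{(1)}=0$ and $u^{(s)}=G(u^{(s-1)},u^{(s-2)})$. As $G$ is monotone, induction shows that $u^{(s)}$ is nondecreasing and that $u^{(s)}\leq x^{(s)}$ for every process \eqref{process}. By \eqref{mass}, the numbers $1-e^Tu^{(s)}$ satisfy \eqref{d}. Hence, for every process,
\begin{equation}\label{key}
\|x^{(s)}-u^{(s)}\|_1=1-e^Tu^{(s)}=d_s .
\end{equation}
Being monotone and bounded, $u^{(s)}$ has a limit $x^*$ and $d_s$ has a limit $d\in[0,1]$. Since $\alpha\leq\frac12$, we have $d=\alpha d(2-d)\leq d-d^2/2$, so $d=0$. Thus every process converges to $x^*$. By continuity, $x^*$ is a fixed point in $\Delta_n$. It is the only one, because a fixed point is a constant process.

Applying \eqref{key} to $x^{(s)}$ and to the constant process $x^*$ gives $\|x^{(s)}-x^*\|_1\leq2d_s$. Since $2d_2=2d_3=r$ and $d_s\leq\alpha(d_{s-1}+d_{s-2})\leq rd_{s-2}$, we obtain \eqref{bound1}. If $x^{(0)},x^{(1)}\geq\delta e=u^{(2)}=u^{(3)}$, the same induction gives $x^{(s)}\geq u^{(s+2)}$. As also $x^*\geq u^{(s+2)}$, we obtain \eqref{bound2}.\ep

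\vspace{3mm}
Hu and Qi state their theorem for pairs of consecutive terms. Let $g(x,y)=(Pxy,x)$ and $z^{(k)}=(x^{(k)},x^{(k-1)})$, so that \eqref{process} reads $z^{(k+1)}=g(z^{(k)})$.

\begin{Corollary}[{\cite[Theorem 5]{hq}}]\label{cor}
Let $P$ be a third order transition probability tensor of dimension $n$ with $p_{ijk}\geq\delta>\frac1{2n}$. Then $g$ has exactly one fixed point $z^*$ in $\Delta_n\times\Delta_n$. If $z^{(1)}\in\Delta_n\times\Delta_n$ has all entries at least $\delta$, then for all $k\geq1$,
\[
\|z^{(k+1)}-z^*\|_1\leq(2-2n\delta)^{\lceil\frac{k+2}2\rceil}+(2-2n\delta)^{\lceil\frac{k+1}2\rceil}.
\]
\end{Corollary}

\noindent{\bf Proof.} The equation $g(x,y)=(x,y)$ says that $y=x=F_P(x)$, so $z^*=(x^*,x^*)$. Add \eqref{bound2} for $s=k+1$ and $s=k$, noting that $\lfloor s/2\rfloor+1=\lceil(s+1)/2\rceil$.\ep

\section{An example}

One family of tensors shows that Theorem \ref{main} is sharp as $n\to\infty$.

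\begin{Example}
{\em Fix $\alpha\in(0,1)$, and for $n\geq3$ let $\delta=(1-\alpha)/n$. Set $w(j,k)=1$ if $\{j,k\}\cap\{1,2\}=\{1\}$, set $w(j,k)=2$ if $\{j,k\}\cap\{1,2\}=\{2\}$, and set $w(j,k)=3$ otherwise. Let $p_{ijk}=\delta+\alpha$ for $i=w(j,k)$, and $p_{ijk}=\delta$ for all other $i$. For $x,y\in\Delta_n$,
\begin{equation}\label{ex}
(Pxy)_1=\delta+\alpha\bigl[(1-x_2)(1-y_2)-(1-x_1-x_2)(1-y_1-y_2)\bigr],
\end{equation}
and the same formula holds with the indices $1$ and $2$ exchanged. On $\Delta_n$, the vector $F_P(x)$ depends only on $(a,b)=(x_1,x_2)$. So the stationary distributions correspond to the solutions $a,b\geq0$, $a+b\leq1$ of
\[
a=\delta+\alpha a(2-a-2b),\qquad b=\delta+\alpha b(2-b-2a).
\]

(i) Let $\alpha>\frac12$. Both equations hold if $a+b=2-1/\alpha$ and $ab=\delta/\alpha$. Here $0<2-1/\alpha<1$, so for large $n$ such $a,b$ exist and are positive and distinct. Then $(a,b)$ and $(b,a)$ give two stationary distributions. Hence $\frac1{2n}$ in Theorem \ref{main} cannot be replaced by $\frac cn$ for any constant $c<\frac12$.

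(ii) Let $\alpha\leq\frac12$. By uniqueness and symmetry, $x_1^*=x_2^*=a$. The first equation gives $3\alpha a^2\leq\delta$, so $x_1^*\to0$ as $n\to\infty$. Start the process at $x^{(0)}=x^{(1)}=(1,0,\ldots,0)^T$. For each fixed $s$, induction in \eqref{ex} gives $x_1^{(s)}\to d_s$ and $x_2^{(s)}\to0$ as $n\to\infty$. Therefore
\[
\|x^{(s)}-x^*\|_1\geq2\,|x_1^{(s)}-x_1^*|\longrightarrow2d_s .
\]
So $2d_s$ in \eqref{bound1} is the smallest bound that depends only on $\alpha$ and $s$.}
\end{Example}

\end{document}
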